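\documentclass[11pt]{article}
\usepackage{fullpage,times,url,bm}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\Sh}{\mathsf{S}}
\newcommand{\Fr}{\mathsf{F}}
\DeclareMathOperator{\poly}{poly}
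\DeclareMathOperator{\maj}{MAJ}
\DeclareMathOperator{\msb}{msb}
\DeclareMathOperator{\dir}{dir}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\SUM}{SUM}

\title{From Noisy Linear Equations to Hardness of Learning\\ on the Uniform Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that DNF formulas, decision trees and juntas are hard to learn from noiseless examples drawn from the \emph{uniform} distribution on $\{0,1\}^n$. If learning with errors (LWE) in dimension $d$ has complexity $2^{\Omega(d^\beta)}$ for some $\beta>\frac12$, then $(\log n)$-juntas cannot be learned in polynomial time, even weakly and improperly. If $\beta=1$, then learning them takes time $n^{\Omega(\log n/(\log\log n)^2)}$. The same holds for DNF formulas and decision trees of size $n$, which nearly matches the known $n^{O(\log n)}$ algorithms. Under an assumption on sparse parities with low noise, hardness on the uniform distribution holds already for $\omega(1)$-juntas. Hence it holds for DNF formulas with $\omega(1)$ terms, intersections of $\omega(1)$ halfspaces, and depth-$2$ ReLU networks with $\omega(1)$ hidden neurons. The earlier lower bounds for these classes, by Daniely and Vardi (2021) and by Vardi (2026), are distribution-free or use a strongly biased product distribution.
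\end{abstract}

\section{Introduction}

A distribution-free lower bound may place the difficulty of a learning problem in a contrived input distribution. It leaves open whether the class can be learned when the inputs are independent fair coins. For DNF formulas, decision trees and juntas, this question has been studied since the early 1990s \cite{Ver90,BFKL93,BL97,MOS04}; see the survey \cite{Ser25}. The main evidence for hardness has been lower bounds for statistical queries \cite{BFJKMR94}, and candidate functions that are conjectured to be hard \cite{BFKL93}. As far as we know, no reduction from a standard assumption was available.

We give such a reduction from LWE, and a second one from learning sparse parities with noise. Both convert noisy linear equations into uniformly distributed inputs that are labeled by a fixed junta. We now compare the results with earlier work, class by class.

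\paragraph{DNFs.}
On the uniform distribution, polynomial-size DNF formulas can be learned in time $n^{O(\log n)}$ \cite{Ver90}. Distribution-free hardness was proved in \cite{ABW10,DSS16}. Our starting point is the work of Daniely and Vardi \cite{DV21}, who assume local pseudorandom generators with polynomial stretch. Their Theorem~3.1 has two parts. Formulas with $\omega(1)$ terms are hard in the distribution-free model, and formulas with $n^\epsilon$ terms are hard on a product distribution in which each bit is $0$ with polynomially small probability. On the uniform distribution they need circuits of depth $3$, as does \cite{AR16}; the earlier result of \cite{Kha93} needs a large constant depth.

We obtain hardness at depth $2$ on the uniform distribution. Under LWE it holds for $n^{o(1)}$ terms. Under the sparse parity assumption it holds for $\omega(1)$ terms, so one statement gives both the small size and a natural distribution. Our assumptions are different from that of \cite{DV21}, and we do not derive our results from local generators.

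\paragraph{Juntas and decision trees.}
A $K$-junta is a function of $K$ unknown coordinates. The fastest known learners on the uniform distribution take time $n^{\Theta(K)}$ \cite{MOS04,Val15}, and it has been conjectured that polynomial time is impossible for every $K=\omega(1)$ (see, e.g., \cite{BLQT22}). Applebaum, Barak and Wigderson \cite{ABW10} proved hardness of PAC learning logarithmic juntas under two assumptions that they introduced.

The closest result to ours is due to Vardi \cite{Var26}. He rules out efficient learning of sublogarithmic juntas under subexponential hardness of LWE, and rules out time $n^{o(K/(\log K\log\log n))}$ under exponential hardness. These bounds are distribution-free: each example is a long table computed from a short ciphertext. We reach the same exponent on the uniform distribution, assuming LWE with a larger polynomial modulus.

Feldman et al.\ \cite{FGKP09} reduced learning juntas on the uniform distribution to learning sparse parities with high noise. Our second theorem is a reduction in the opposite direction, from low noise.

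\paragraph{Intersections of halfspaces and neural networks.}
Distribution-free lower bounds for intersections of halfspaces appear in \cite{KS09,DSS16,DV21,Tie24,Var26}. The distribution-specific bounds of \cite{DV21} for this class and for depth-$2$ networks need size $n^\epsilon$ and biased bits, and their bound on the uniform distribution needs two hidden layers. Qian \cite{Qia26} derived from LWE the hardness of learning polynomial-size networks with two hidden layers on a uniform grid. Our bounds hold on the uniform hypercube, for intersections of halfspaces and for networks with a single hidden layer.

\paragraph{Removing the noise.}
The usual way to derive a deterministic function from LWE is rounding \cite{BPR12,BGMRR16}. Its known analyses need a modulus that grows with the number of samples, which is far too large for a small junta. Qian \cite{Qia26} avoids this dependence. He applies a random invertible affine map to a block of samples, chosen so that the transformed error is nearly uniform on a fiber of a rounding function. Our reductions rest on the same principle. In his construction the modulus is an odd prime $q$, and a block has at least $q$ coordinates. Our main technical contribution is a construction with \emph{three} coordinates, a power-of-two modulus that is polynomial in the noise bound, and no statistical error. The resulting short blocks of uniform bits are what make the target a small junta.

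\paragraph{A summary of our contribution.}
All of the following hold for improper learning on the uniform distribution.
\begin{itemize}
\item Under subexponential hardness of LWE: superpolynomial lower bounds for $o(\log n)$-juntas, and for DNF formulas and decision trees of size $n^{o(1)}$.
\item Under exponential hardness of LWE: an $n^{\Omega(\log n/(\log\log n)^2)}$ lower bound for $(\log n)$-juntas, and for DNF formulas and decision trees of size $n$.
\item Under hardness of sparse parities with low noise: superpolynomial lower bounds for $\omega(1)$-juntas, and for DNF formulas and decision trees of size $\omega(1)$.
\item The corresponding bounds for intersections of halfspaces, depth-$2$ ReLU networks, sparse polynomial threshold functions and sparse $GF(2)$ polynomials.
\end{itemize}

Section~\ref{sec:prelim} fixes the model and the assumptions, Section~\ref{sec:results} contains the statements, and Section~\ref{sec:technique} explains the ideas. Complete proofs are in the appendix.

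\section{Preliminaries}
\label{sec:prelim}

\subsection{Notations}

Vectors are written in bold, $[N]=\{1,\ldots,N\}$, and logarithms are to base $2$. We identify $\Z_Q$ with $\{0,\ldots,Q-1\}$. Every modulus is a power of two. Thus a uniform element of $\Z_Q$ consists of $\log Q$ uniform bits, and a square matrix over $\Z_Q$ is invertible iff it is invertible modulo $2$. The most significant bit of $t\in\Z_Q$ is $\msb(t)$. The Hamming weight of a binary vector $\bv$ is $|\bv|$, and $\one_\Omega$ is the indicator function of a set $\Omega$.

Circuits may use random bits, and their size counts their inputs. The \emph{advantage} of a circuit in distinguishing two distributions is the absolute difference between its acceptance probabilities on them.

\subsection{Learning with errors}

For a dimension $d$, let $q=2^{\lceil 100\log d\rceil}$. We have not optimized the constant $100$. Let $\psi$ be a distribution on the integers. In the problem $\mathrm{LWE}(d,\psi)$ \cite{Reg09}, a secret $\bs\in\Z_q^d$ is drawn uniformly. One must then distinguish independent samples $(\ba,\langle\ba,\bs\rangle+e)$, where $\ba\in\Z_q^d$ is uniform and $e\sim\psi$, from independent uniform elements of $\Z_q^{d+1}$. Let $\psi_d$ be the centered Gaussian of variance $d$, rounded to the nearest integer.

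\begin{assumption}[with parameter $\beta\in(\frac12,1\rbrack$]
\label{ass:lwe}
There is $c>0$ such that, for all large $d$, every circuit of size $2^{cd^\beta}$ has advantage at most $\frac13$ for $\mathrm{LWE}(d,\psi_d)$ with $d^2$ samples.
\end{assumption}

For every modulus, there is a polynomial-time quantum reduction to $\mathrm{LWE}(d,\psi_d)$ from approximating GapSVP and SIVP on arbitrary $d$-dimensional lattices within $\tilde O(q\sqrt d)$ \cite{Reg09,PRS17}. So the assumption holds if approximating one of these problems within polynomial factors requires quantum circuits of size $2^{\Omega(d^\beta)}$. The assumptions of \cite{Var26} have the same form and the same range of $\beta$. They use the modulus $d^2$, and they concern uniform algorithms that succeed in all large dimensions.

\subsection{Sparse sums and sparse parities}

Let $T\subseteq[N]$ and let $\chi$ be a distribution on the integers. The distribution $\cd_{T,\chi}$ on $\Z_Q^{N+1}$ is sampled as follows. Draw $x_1,\ldots,x_N$ uniformly, draw $e\sim\chi$ independently, and choose $x_0$ so that
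\[
x_0+\sum_{i\in T}x_i=e \pmod Q .
\]
In the problem $\SUM(N,k,Q,\chi)$, a set $T$ of size $k$ is drawn uniformly, and one must distinguish independent samples of $\cd_{T,\chi}$ from independent uniform vectors. For $Q=2$ and $\chi=\mathrm{Ber}(\eta)$, this is the decision version of learning a $k$-sparse parity with noise rate $\eta$.

\begin{assumption}
\label{ass:parity}
For every constant $s$ there are constants $k$ and $\alpha>0$ such that, for all large $N$, every circuit of size $N^s$ has advantage at most $\frac13$ for $\SUM(N,k,2,\mathrm{Ber}(N^{-\alpha}))$.
\end{assumption}

For every fixed $\alpha<1$, the known algorithms take time $N^{\Omega(k)}$; see \cite{CSZ25} and the references there. The assumption asks for less. The exponent may grow arbitrarily slowly with $k$, and $\alpha$ may be arbitrarily small.

\subsection{PAC learning}

A learner on the uniform distribution receives independent examples $(\bx,f(\bx))$, where $\bx\in\{0,1\}^n$ is uniform and $f$ belongs to a known class. It may output any hypothesis. Let $\tau=\tau(n)\ge n$. We say that it \emph{weakly learns the class in time $\tau$} if
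\begin{itemize}
\item it runs in time $\tau$, and its hypothesis $h$ can be evaluated in time $\tau$; and
\item for every $f$ in the class, with probability at least $\frac34$ we have $\Pr_\bx[h(\bx)\ne f(\bx)]\le\frac12-\frac1\tau$.
\end{itemize}
It is \emph{efficient} if $\tau=\poly(n)$. A lower bound for weak learning is also a lower bound for ordinary PAC learning. For real-valued classes we require instead an expected square loss of at most $\frac1{10}$. A depth-$2$ ReLU network with $m$ hidden neurons is a linear combination of $m$ functions of the form $\bx\mapsto\max\{0,\langle\mathbf w,\bx\rangle+b\}$.

\section{Results}
\label{sec:results}

\subsection{Juntas}

The first theorem gives a lower bound for every junta size up to $\log n$ (see Appendix~\ref{app:lwe} for the proof).

\begin{theorem}
\label{thm:lwe}
Under Assumption~\ref{ass:lwe} with parameter $\beta$, there is $c_0>0$ with the following property. Let $2\le K=K(n)\le\log n$. If $K$-juntas can be weakly learned in time $\tau$ on the uniform distribution over $\{0,1\}^n$, then for all large $n$,
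\[
\log\tau\;\ge\;c_0\left(\frac{K\log n}{\log K\cdot\log\log n}\right)^{\beta}.
\]
\end{theorem}

In particular, $(\log n)^\gamma$-juntas have no efficient weak learner when $\gamma>\frac1\beta-1$. For $\beta=1$ the bound reads $\tau\ge n^{\Omega(K/(\log K\log\log n))}$, which is superpolynomial once $K=\omega(\log\log n\cdot\log\log\log n)$. The second theorem covers arbitrarily slow growth (see Appendix~\ref{app:parity}).

\begin{theorem}
\label{thm:parity}
Under Assumption~\ref{ass:parity}, for every $K(n)=\omega(1)$, the class of $K(n)$-juntas has no efficient weak learner on the uniform distribution over $\{0,1\}^n$.
\end{theorem}

The size in Theorem~\ref{thm:parity} is optimal, since juntas of constant size can be learned by exhaustive search.

\subsection{DNFs and decision trees}

The size of a DNF formula is its number of terms, and the size of a decision tree is its number of leaves. A $K$-junta has size at most $2^K$ in both representations. The two theorems therefore give the following.

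\begin{corollary}
\label{cor:dnf}
The following hold for weakly learning DNF formulas, and for weakly learning decision trees, on the uniform distribution over $\{0,1\}^n$.
\begin{enumerate}
\item Under Assumption~\ref{ass:lwe}, there is no efficient learner for size $2^{(\log n)^\gamma}$, for any $\gamma\in(\frac1\beta-1,1)$. In particular, there is none for size $n^\epsilon$, for any constant $\epsilon>0$.
\item Under Assumption~\ref{ass:lwe} with $\beta=1$, size $n$ requires time $n^{\Omega(\log n/(\log\log n)^2)}$.
\item Under Assumption~\ref{ass:parity}, there is no efficient learner for size $m(n)$, for any $m(n)=\omega(1)$.
\end{enumerate}
\end{corollary}

By the second part, the exponent in the algorithm of \cite{Ver90} is optimal up to a factor of $O((\log\log n)^2)$.

\subsection{Intersections of halfspaces, neural networks and other classes}

\begin{corollary}
\label{cor:other}
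All three parts of Corollary~\ref{cor:dnf} hold for intersections of halfspaces, depth-$2$ ReLU networks, polynomial threshold functions and $GF(2)$ polynomials. Here the size is the number of halfspaces, hidden neurons or monomials.
\end{corollary}

Indeed, a $K$-junta is a conjunction of at most $2^K$ clauses, and each clause is a halfspace. Its multilinear expansion over any field has at most $2^K$ monomials. It is also the sum, over its satisfying assignments $\ba\in\{0,1\}^K$, of the neurons $\max\{0,1-\rho_\ba(\bx)\}$. Here $\rho_\ba(\bx)$ is the Hamming distance from $\ba$ to the relevant coordinates of $\bx$, which is an affine function on the hypercube. Finally, thresholding at $\frac12$ turns square loss $\frac1{10}$ into classification error at most $\frac4{10}$.

\section{Our technique}
\label{sec:technique}

\subsection{Absorbing the noise}

Stack $L$ samples of $\cd_{T,\chi}$ as the rows of a matrix $X$. Let $\Sigma_T(X)\in\Z_Q^L$ be the sum of the columns indexed by $T\cup\{0\}$. This sum is the noise vector $\be$. Although we know neither $T$ nor $\be$, we can multiply $X$ by an invertible matrix $M$ and add a vector $\by$ to column $0$. The hidden sum then becomes $\by+M\be$, and the matrix stays uniform subject to this sum.

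We want the new matrix to be uniform, and we want to know the value of some fixed function $g$ at its hidden sum. The next definition, a variant of the affine transport of \cite{Qia26}, states these two requirements.

\begin{definition}
An \emph{absorber} for $\chi$ over $\Z_Q$, of length $L$ and error $\delta$, consists of a balanced function $g:\Z_Q^L\to\{0,1\}$ and a distribution $\pi$ on triples $(\by,M,\ell)$, where $\by\in\Z_Q^L$, $M\in\Z_Q^{L\times L}$ is invertible and $\ell\in\{0,1\}$. For independent $(\by,M,\ell)\sim\pi$ and $\be\sim\chi^L$, we require that
\begin{enumerate}
\item $\by+M\be$ is exactly uniform on $\Z_Q^L$; and
\item $g(\by+M\be)=\ell$ with probability at least $1-\delta$.
\end{enumerate}
\end{definition}

An absorber produces uniform examples labeled by $Z\mapsto g(\Sigma_T(Z))$, which is a junta on $L(k+1)\log Q$ bits. The error must be small compared with the inverse of the sample size, and thus much smaller than the mass $Q^{-L}$ of a single point. So we cannot neglect the points on the boundary of $g$. Every one of them must be produced with the right probability and the right label.

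\subsection{Hardness under Assumption~\ref{ass:parity}}

Over $\Z_2$ we take $g$ to be majority. For a point $\by$ near the boundary, we choose $M$ so that any small error which touches a majority coordinate also flips many minority coordinates. Small errors then never decrease the margin. The noise slightly disturbs the distribution of $\by$, and we compensate for this in advance by inverting a matrix that is close to the identity.

\subsection{Hardness under Assumption~\ref{ass:lwe}}

LWE in dimension $d$ reduces to a sparse sum problem with $k\log N\approx d\log d$. Reductions to sparse secrets with this tradeoff are known \cite{GVV22}, and we prove the version that we need. As in \cite{Var26}, we keep only $O(\log k)$ bits of each entry. The noise is then bounded by $O(k)$, but it is usually nonzero, so the previous argument does not apply.

We take $Q=P^2=\poly(k)$ and
\begin{equation}
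\label{eq:g}
\theta(y)=y+Py^2 \bmod Q,\qquad
g(y_1,y_2,y_3)=\maj\big(\msb\theta(y_1),\msb\theta(y_2),\msb\theta(y_3)\big).
\end{equation}
The quadratic term gives us control over the direction of the noise. For any odd $b$, a suitable multiple of an error $\xi$ changes $\theta(y)$ by $b\xi+Pb^2\xi^2$. By choosing $b^2$ to be a small positive or negative residue modulo $P$, we decide whether $\theta(y)$ goes up or down, whatever the sign of $\xi$. In this way we can start on the boundary of $g$ and never cross it.

The majority gives us exact uniformity. When two of its arguments agree, the third coordinate can be scrambled by a random multiplier. Two scrambling moves whose starting points differ in that coordinate by a multiple of a large power of two behave identically unless the noise is zero. Exchanging one for the other therefore transfers mass between two prescribed points and changes nothing else. We first build a nearly uniform mixture of moves, and then correct it by such transfers. This step is in the spirit of the weight-shifting gadgets used for fractional graph decompositions \cite{BKLMO17}.

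\appendix

\section{Proofs}

\subsection{From a learner to a distinguisher}

\begin{lemma}
\label{lem:learner}
There is an absolute constant $C$ such that the following holds. Suppose that $K$-juntas can be weakly learned in time $\tau$ on the uniform distribution over $\{0,1\}^n$, and let $n$ be large. Suppose that $\chi$ has an absorber $(g,\pi)$ over $\Z_Q$ of length $L$ and error $\delta\le\tau^{-4}$, where $\pi$ is supported on at most $n$ triples. If
\[
L(k+1)\log Q\le K\qquad\text{and}\qquad L(N+1)\log Q\le n,
\]
then some circuit of size $\tau^C$ has advantage greater than $\frac13$ for $\SUM(N,k,Q,\chi)$.
\end{lemma}

\begin{proof}
We create one example as follows. Let the rows of $X\in\Z_Q^{L\times(N+1)}$ be $L$ fresh samples, and draw $(\by,M,\ell)\sim\pi$. Let $Z$ be $MX$ with $\by$ added to column $0$. The input is the binary representation of $Z$, padded to length $n$ with uniform bits, and the label is $\ell$.

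The circuit runs the learner on $\tau$ examples and evaluates its hypothesis on $\tau^3$ further examples. Each run is cut off after $\tau$ steps, with default output $0$. The circuit accepts if the fraction of mistakes is at most $\frac12-\frac1{2\tau}$. It stores $\pi$ as a table with $\tau^2$ bits of precision, which changes the probabilities below by $o(1)$. Its size is at most $\tau^C$.

Suppose that the samples come from $\cd_{T,\chi}$, and let $\be=\Sigma_T(X)\sim\chi^L$. Conditioned on $(\by,M,\ell,\be)$, columns $1,\ldots,N$ of $Z$ are uniform, because $M$ is invertible. Hence they are independent of $\Sigma_T(Z)=\by+M\be$, which is itself uniform. It follows that $Z$ is uniform. The function $f(Z)=g(\Sigma_T(Z))$ is a $K$-junta, and $\ell=f(Z)$ except with probability $\delta$. So the examples are within statistical distance $(\tau+\tau^3)\delta=o(1)$ of uniform examples labeled by $f$. By the learning guarantee and Hoeffding's inequality, the circuit accepts with probability at least $\frac34-e^{-\tau/2}-o(1)$.

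Suppose now that the samples are uniform. Then $Z$ is uniform conditioned on $(\by,M,\ell)$, so it is independent of $\ell$. Since $g$ is balanced, the definition of an absorber gives $|\Pr[\ell=1]-\frac12|\le\delta$. Thus every hypothesis errs on the test examples independently, each time with probability at least $\frac12-\frac1{4\tau}$. The circuit accepts with probability at most $e^{-\tau/8}+o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:parity}}
\label{app:parity}

\begin{lemma}
\label{lem:binary}
If $L$ is odd and $\eta L2^L\le\frac12$, then $\mathrm{Ber}(\eta)$ has an absorber over $\Z_2$ of length $L$ and error at most $2^L\eta^{L/100}$, supported on at most $2^L$ triples.
\end{lemma}

\begin{proof}
Let $g=\maj$ and $w=\lfloor L/100\rfloor$. We first find, for each $\by\in\Z_2^L$, an invertible $M_\by$ such that
\begin{equation}
\label{eq:ball}
\maj(\by+M_\by\be)=\maj(\by)\qquad\text{whenever }|\be|\le w .
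\end{equation}
Let $U$ be the set of coordinates in which $\by$ differs from $\maj(\by)$, and let $V=[L]\setminus U$. If $|U|\le L/4$, take $M_\by=I$.

Otherwise, let $G:\Z_2^V\to\Z_2^U$ be a uniformly random linear map. By the entropy bound, at most $2^{0.09L}$ vectors of $\Z_2^L$ have weight at most $w$. So the probability that some $\bv$ with $0<|\bv|\le w$ has $|G\bv|\le w$ is at most $2^{0.18L-L/4}<1$. Fix a map $G$ with no such $\bv$, and define the invertible map
\[
M_\by(\be_U,\be_V)=(\be_U+G\be_V,\ \be_V).
\]
The number of coordinates in which $\by+M_\by\be$ differs from $\maj(\by)$ is $|U|-|\be_U+G\be_V|+|\be_V|$. This is at most $|U|$ if $\be_V=0$. It is also at most $|U|$ if $\be_V\neq0$ and $|\be|\le w$, since then $|\be_U+G\be_V|\ge w-|\be_U|\ge|\be_V|$. This proves \eqref{eq:ball}.

Next we choose the distribution of $\by$. Consider the stochastic matrix $W(\by,\by')=\Pr_\be[\by+M_\by\be=\by']$. Since $\Pr[\be\ne0]\le\eta L$, every entry of $I-W$ has absolute value at most $\eta L$. Therefore $\|v(I-W)\|_\infty\le\frac12\|v\|_\infty$ for every row vector $v$. Let $u$ be the uniform distribution on $\Z_2^L$, and let $\mu=\sum_{j\ge0}u(I-W)^j$. Then $\mu W=u$. Every entry of $\mu$ is at least $2^{-L}(1-\sum_{j\ge1}2^{-j})=0$, and the entries sum to $1$ because $W$ is stochastic.

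Draw $\by\sim\mu$ and output $(\by,M_\by,\maj(\by))$. Then $\by+M_\by\be$ is uniform, and the error is at most $\Pr[|\be|>w]\le2^L\eta^{L/100}$.
\end{proof}

We now prove the theorem. Suppose that $K(n)$-juntas can be weakly learned in time $\tau=n^a$, for a constant $a\ge1$. Let $k$ and $\alpha$ be given by Assumption~\ref{ass:parity} for $s=2aC$. Fix an odd constant $L>800a/\alpha$. For large $N$, put $n=N^2$ and $\eta=N^{-\alpha}$.

Lemma~\ref{lem:binary} gives an absorber with support of constant size and error at most $2^LN^{-\alpha L/100}\le N^{-8a}=\tau^{-4}$. We have $L(N+1)\le n$, and $L(k+1)\le K(n)$ because $K(n)\to\infty$. By Lemma~\ref{lem:learner}, a circuit of size $\tau^C=N^s$ has advantage greater than $\frac13$ for $\SUM(N,k,2,\mathrm{Ber}(\eta))$. This contradicts the assumption. \qed

\subsection{An exact absorber of length three}
\label{app:absorber}

\begin{lemma}
\label{lem:absorber}
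For every integer $B\ge1$ there is a power of two $Q=Q(B)\le2^{200}B^{80}$ such that every distribution $\chi$ on $\{-B,\ldots,B\}$ has an absorber over $\Z_Q$ of length $3$ and error $0$.
\end{lemma}

The proof takes up this subsection. Let $A=4B$ and let $R$ be the least power of two with $R\ge2A^4$, so that $512\le R<2^{10}B^4$. Put
\[
P=R^{10},\qquad Q=P^2,\qquad D=PR^3,\qquad J=R^6 .
\]
Note that $JD=R^{19}\le Q/4$. Let $\theta$ and $g$ be as in \eqref{eq:g}. The map $\theta$ is a permutation of $\Z_Q$, with inverse $t\mapsto t-Pt^2$, and it preserves residues modulo $P$. In particular, $g$ is balanced.

\subsubsection{Preparing the noise}

Let $e^*$ be a most likely value of $\chi$. For $\be\sim\chi^3$, put $e_i'=e_i-e^*$ and define the integer vector $\bxi$ by
\[
\xi_i=e_i'+\big(Ae_1'+A^2e_2'+A^3e_3'\big),\qquad i=1,2,3 .
\]
The linear part of $\be\mapsto\bxi$ is the identity modulo $2$, so it is invertible over $\Z_Q$. We have $|e_i'|\le A/2$. Hence the expression in parentheses is a nonzero multiple of $A$ whenever $\be'\ne0$. This gives three properties:
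\begin{itemize}
\item either $\bxi=0$, or all three coordinates of $\bxi$ are nonzero;
\item $|\xi_i|\le A^4\le R/2$ for every $i$;
\item $p:=\Pr[\bxi=0]\ge(2B+1)^{-3}\ge1/R$.
\end{itemize}

A \emph{move} consists of a starting point $\bt\in\Z_Q^3$ and odd multipliers $b_1,b_2,b_3\in\Z_Q$. Its \emph{outcome} is the random point $\bt'$ given by
\[
t_i'=t_i+\theta(b_i\xi_i).
\]
Every move is realized by an invertible affine map of $\be$. Indeed, let $y_i=\theta^{-1}(t_i)$ and $c_i=b_i(1-2Py_i)$. Since $P^2=0$ in $\Z_Q$,
\[
\theta(y_i+c_i\xi_i)=\theta(y_i)+c_i(1+2Py_i)\xi_i+Pc_i^2\xi_i^2=t_i+b_i\xi_i+Pb_i^2\xi_i^2=t_i' .
\]
So applying $\theta^{-1}$ to each coordinate of $\bt'$ gives $\by+\diag(c_1,c_2,c_3)\bxi$, and each $c_i$ is odd.

For $\ell\in\{0,1\}$, let $\Omega=\{\bt:\maj(\msb t_1,\msb t_2,\msb t_3)=\ell\}$. It now suffices to find a distribution on moves, independent of $\bxi$, whose outcome is uniform on $\Omega$. The absorber then draws a fair bit $\ell$, draws a move from the distribution for $\ell$, and outputs the corresponding affine map together with $\ell$. We fix $\ell$ from now on.

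\subsubsection{Steps with a known direction}

The map $z\mapsto z+\frac R2z^2$ permutes the residues modulo any power of two. To see this, note that the difference of its values at $z$ and $z'$ is $z-z'$ times an odd number. For each integer $j$ with $0<|j|\le J$, take $0\le z<\frac P{2R}$ with $z+\frac R2z^2\equiv j \pmod{\frac P{2R}}$, and let $b^{(j)}=1+Rz$. Then
\[
0<b^{(j)}<P,\qquad b^{(j)}\equiv1\pmod R,\qquad (b^{(j)})^2\equiv1+2Rj\pmod P .
\]
Consequently, $\theta(b^{(j)}\xi)$ is congruent modulo $Q$ to the integer
\[
s_j(\xi)=2PRj\xi^2+\big(b^{(j)}\xi+P\xi^2\big).
\]
We have $s_j(0)=0$. For $0<|\xi|\le R/2$, the term in parentheses lies strictly between $0$ and $2P\xi^2$. For such $\xi$ we conclude that
\begin{equation}
\label{eq:steps}
s_j(\xi)\text{ has the sign of }j,\qquad |s_j(\xi)|\le|j|D,\qquad |s_j(\xi)-s_{j'}(\xi)|\ge PR\ \text{ for }j\ne j' .
\end{equation}

Divide $\Z_Q$ into four consecutive \emph{quarters}. Let $\dir(t)=1$ on the first and third, and $\dir(t)=-1$ on the second and fourth. For a coordinate that starts at $t$, we use three ways of choosing its multiplier:
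\begin{itemize}
\item a \emph{short} step uses $b^{(\dir(t))}$;
\item a \emph{long} step uses $b^{(j\dir(t))}$, with $j$ uniform in $[J]$;
\item a \emph{free} step uses a uniform odd element of $\Z_Q$.
\end{itemize}
Short and long steps head towards the middle of the half that contains $t$, and their length is at most $JD\le Q/4$. So they preserve $\msb(t)$.

These steps define Markov kernels on $\Z_Q^3$, from starting points to outcomes. In $\Sh$ all three steps are short, and in $\Lambda$ all three are long. In $\Fr_i$, coordinate $i$ takes a free step and the other two take short steps. Multipliers of different coordinates are chosen independently. For a real function $u$ on $\Z_Q^3$ we write $(u\Sh)(\bt')=\sum_\bt u(\bt)\Sh(\bt,\bt')$, and likewise for the other kernels.

Let $\Omega_i\subseteq\Omega$ be the set of points $\bt$ with $\msb(t_{i'})=\ell$ for both $i'\ne i$. The kernels $\Sh$ and $\Lambda$ preserve $\Omega$, and $\Fr_i$ preserves $\Omega_i$. We will find nonnegative functions $u,v,w_1,w_2,w_3$ and a constant $\lambda>0$ such that
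\begin{equation}
\label{eq:goal}
u\Sh+v\Lambda+\sum_{i=1}^3w_i\Fr_i=\lambda\one_\Omega .
\end{equation}
Dividing all the weights by their sum, which is $\lambda|\Omega|$, then gives the required distribution on moves.

Call a function on $\Z_Q^3$ \emph{level} if it has the same sum on each of the $R^3$ residue classes modulo $R$. Modulo $R$, each of our kernels adds to $\bt$ the vector $(b_i\xi_i)_i$, whose distribution modulo $R$ does not depend on $\bt$. Hence each kernel maps level functions to level functions.

\subsubsection{A nearly uniform mixture}

For $m=1,2,3$, let
\[
U_m=\{t\in\Z_Q:\ mD\le (t\bmod Q/4)<Q/4-mD\}.
\]
For a fixed value of $\xi$, the short step translates each quarter by at most $D$ and preserves each half. Thus every point has at most two preimages. Every point of $U_1$ has exactly one preimage, and it lies in the same quarter. The image of $U_2$ is contained in $U_1$ and contains $U_3$. For fixed $\xi$ and a fixed multiplier, the free step is a translation of $\Z_Q$.

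Let $\nu=\sum_i\one_{\Omega_i}$. This function is at most $3$ and depends only on the three most significant bits. Define
\[
r=\frac1{12}\sum_{i=1}^3\one_{\Omega_i}\Fr_i,\qquad
u=\Big(1-\frac\nu{12}\Big)\one_{\Omega\cap U_2^3},\qquad
\Delta=\one_\Omega-r-u\Sh .
\]
Both $r$ and $u\Sh$ are nonnegative and vanish outside $\Omega$. The preimage counts give $r\le\frac{3\cdot4}{12}=1$ everywhere, and $u\Sh=0$ outside $U_1^3$. On $\Omega\cap U_1^3$ they give $r=\nu/12$ and $u\Sh\le1-\nu/12$, with equality on $\Omega\cap U_3^3$. Therefore
\begin{equation}
\label{eq:deficit}
0\le\Delta\le\one_{\Omega\setminus U_3^3}.
\end{equation}
Since $R$ divides $D$ and $Q/4$, the functions $\one_\Omega$, $\one_{\Omega_i}$ and $u$ are level. So $\Delta$ is level.

We fill the deficit $\Delta$ by long steps, taking $v=\Delta/p$. The event $\bxi=0$ contributes exactly $\Delta$ to $v\Lambda$. Hence
\[
v\Lambda=\Delta+E,
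\]
where $E\ge0$ is the contribution of the event $\bxi\ne0$. The function $E$ is level and vanishes outside $\Omega$. We claim that it is small everywhere:
\begin{equation}
\label{eq:excess}
E\le\varepsilon:=288/R^3 .
\end{equation}

Fix $\bxi\ne0$, a coordinate $i$ and a value $t'\in\Z_Q$. Recall that $\xi_i\neq0$. Let $\kappa(t)$ be the probability that a long step from $t$, with error $\xi_i$, ends at $t'$. For every set $Y\subseteq\Z_Q$,
\[
\sum_{t\in Y}\kappa(t)\le\frac1J\,\big|\{j:\ 0<|j|\le J,\ t'-s_j(\xi_i)\in Y\}\big| .
\]
For $Y=\Z_Q$ this bound is $2$. The set $Y=\Z_Q\setminus U_3$ consists of four cyclic intervals of $6D$ points each. By \eqref{eq:steps}, the integers $s_j(\xi_i)$ lie in $[-Q/4,Q/4]$, so their cyclic distances from each other are at least $PR$. Each of the four intervals thus accounts for at most $6D/(PR)=6R^2$ values of $j$, and the bound for this $Y$ is $24R^2/J$.

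By \eqref{eq:deficit}, $\Delta(\bt)$ is at most the number of coordinates of $\bt$ outside $U_3$. Given $\bxi$, the three long steps are independent. Averaging over $\bxi$ gives
\[
E\le\frac1p\cdot3\cdot\frac{24R^2}J\cdot2\cdot2\le\frac{288}{R^3},
\]
which is \eqref{eq:excess}. At this point we have
\begin{equation}
\label{eq:near}
u\Sh+v\Lambda+r=\one_\Omega+E .
\end{equation}

\subsubsection{The exact correction}

An \emph{$i$-line} is a set obtained from a point of $\Z_Q^3$ by adding all multiples of $R$ to coordinate $i$. We claim that
\begin{equation}
\label{eq:switch}
\phi\Fr_i=p\,\phi\qquad\text{for every function $\phi$ that sums to zero on each $i$-line.}
\end{equation}
The event $\bxi=0$ contributes $p\phi$. Now fix $\bxi\ne0$, and write $\xi_i$ as $2^a$ times an odd number. Since $|\xi_i|\le R/2$, the number $2^{a+1}$ divides $R$. For a uniform odd $b$, the product $b\xi_i$ is uniform on the residue class of $2^a$ modulo $2^{a+1}$. So is $\theta(b\xi_i)$, because $\theta$ permutes this class. This distribution is invariant under adding $R$. Therefore all starting points on an $i$-line have the same distribution of outcomes given $\bxi$, and their contributions cancel. This proves \eqref{eq:switch}.

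Let $\bar E$ be the average of $E$ over $\Omega$, and let $\phi=\bar E\one_\Omega-E$. Then $|\phi|\le\varepsilon$. Since $\phi$ is level and has total sum zero, it sums to zero on every residue class modulo $R$. We decompose it as
\begin{equation}
\label{eq:decomp}
\phi=\phi_1+\phi_2+\phi_3,
\end{equation}
where $\phi_i$ vanishes outside $\Omega_i$, sums to zero on each $i$-line, and satisfies $|\phi_i|\le9\varepsilon$.

Let $\Omega_0=\Omega_1\cap\Omega_2\cap\Omega_3$. The set $\Omega$ is the disjoint union of $\Omega_0$ and the three sets $\Omega_i\setminus\Omega_0$. Let $\bt^{(i)}$ denote $\bt$ with $Q/2$ added to coordinate $i$. The map $\bt\mapsto\bt^{(i)}$ exchanges $\Omega_0$ and $\Omega_i\setminus\Omega_0$, and it preserves each $i$-line. Define
\[
\zeta_i(\bt)=
\begin{cases}
\phi(\bt)&\bt\in\Omega_i\setminus\Omega_0,\\
-\phi(\bt^{(i)})&\bt\in\Omega_0,\\
0&\text{otherwise.}
\end{cases}
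\]
Each $\zeta_i$ sums to zero on each $i$-line. So the remainder $\phi'=\phi-\sum_i\zeta_i$ sums to zero on every residue class modulo $R$. It vanishes outside $\Omega_0$ and satisfies $|\phi'|\le4\varepsilon$.

For functions supported on $\Omega_0$, let $\Pi_i$ be the operator that averages over the intersection of each $i$-line with $\Omega_0$. Since $\Omega_0$ is a product set, $\Pi_3\Pi_2\Pi_1$ averages over the residue classes within $\Omega_0$. Hence $\Pi_3\Pi_2\Pi_1\phi'=0$. The functions
\[
\phi_1=\zeta_1+(I-\Pi_1)\phi',\qquad
\phi_2=\zeta_2+(I-\Pi_2)\Pi_1\phi',\qquad
\phi_3=\zeta_3+(I-\Pi_3)\Pi_2\Pi_1\phi'
\]
therefore satisfy \eqref{eq:decomp} and the three stated conditions.

Finally, let $w_i=\frac1{12}\one_{\Omega_i}+\phi_i/p$. These weights are nonnegative, because $9\varepsilon/p\le2592/R^2<\frac1{12}$. By \eqref{eq:switch}, we have $\sum_iw_i\Fr_i=r+\phi$. Together with \eqref{eq:near}, this gives
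\[
u\Sh+v\Lambda+\sum_{i=1}^3w_i\Fr_i=\one_\Omega+E+\phi=(1+\bar E)\one_\Omega .
\]
This is \eqref{eq:goal}, and Lemma~\ref{lem:absorber} follows. \qed

\subsection{Proof of Theorem~\ref{thm:lwe}}
\label{app:lwe}

We use the leftover hash lemma in the following form \cite{DORS08}. Let $H:\mathcal X\to\mathcal Y$ be a random function such that $\Pr[H(x)=H(x')]\le1/|\mathcal Y|$ for all $x\neq x'$. Let $x$ be uniform in $\mathcal X$ and independent of $H$, and let $\lambda$ be a fixed function on $\mathcal X$ with at most $W$ values. Then $(H,H(x),\lambda(x))$ is within statistical distance $\frac12\sqrt{W|\mathcal Y|/|\mathcal X|}$ of $(H,y,\lambda(x))$, where $y\in\mathcal Y$ is uniform and independent.

The first lemma passes to many samples and small advantage. It uses the random subset sums of \cite{Reg09}.

\begin{lemma}
\label{lem:many}
Under Assumption~\ref{ass:lwe}, there is $c'>0$ such that the following holds for all large $d$, with $S=\lfloor2^{c'd^\beta}\rfloor$. There is a distribution $\psi$ on $\{-d^3,\ldots,d^3\}$, samplable by a circuit of size $\poly(d)$, such that every circuit of size $S$ has advantage less than $1/S$ for $\mathrm{LWE}(d,\psi)$.
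\end{lemma}

\begin{proof}
Let $c'=\min\{c,1\}/4$. Call $\be\in\Z^{d^2}$ \emph{small} if $\|\be\|_\infty\le\sqrt d\log d$. A vector with independent $\psi_d$ entries is small with probability $1-o(1)$. For small $\be$, let $\psi_\be$ be the distribution of $\langle\br,\be\rangle$ for uniform $\br\in\{0,1\}^{d^2}$. It has the required support and sampler. It depends only on the multiset of entries of $\be$, so the family $\Psi$ of these distributions has size $2^{O(\sqrt d\log^2d)}=2^{o(d^\beta)}$.

Suppose that each $\psi\in\Psi$ has a circuit of size $S$ with advantage at least $1/S$. We first amplify it to a test. Run it on $dS^2$ fresh batches of samples. For each batch draw a uniform $\bs'\in\Z_q^d$, and replace every sample $(\ba,b)$ by $(\ba,b+\langle\ba,\bs'\rangle)$. This makes the secret of the batch uniform and independent. The test fires if the acceptance frequency differs by at least $1/(2S)$ from the acceptance probability on uniform samples. By Hoeffding's inequality, it fires with probability at most $2e^{-d/2}$ on uniform samples. On LWE samples with error distribution $\psi$ and any secret, it fires with probability at least $1-2e^{-d/2}$.

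Now let $(A,\bb)\in\Z_q^{d^2\times d}\times\Z_q^{d^2}$ be an instance of the problem in Assumption~\ref{ass:lwe}. Generate samples $(\br^\top A,\br^\top\bb)$ with independent uniform $\br\in\{0,1\}^{d^2}$. Run the tests for all $\psi\in\Psi$, and accept if one of them fires. This uses at most $|\Psi|dS^3\le2^d$ generated samples, and it has size $|\Psi|S^3\poly(d)\le2^{cd^\beta}$.

The difference of two distinct binary vectors has an entry $\pm1$, so multiplication by a uniform matrix satisfies the hypothesis of the leftover hash lemma. If $(A,\bb)$ is uniform, then the distribution of a generated sample given the instance has expected distance at most $\sqrt{q^{d+1}2^{-d^2}}\le2^{-d^2/3}$ from uniform. If $\bb=A\bs+\be$ with $\be$ small, apply the lemma with $\lambda(\br)=\langle\br,\be\rangle\bmod q$. It gives the same bound on the distance from an LWE sample with secret $\bs$ and error distribution $\psi_\be$. The generated samples are independent given the instance, so these distances add up to $o(1)$. Since also $|\Psi|e^{-d/2}=o(1)$, the advantage is $1-o(1)$. This contradicts Assumption~\ref{ass:lwe}.
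\end{proof}

\begin{lemma}
\label{lem:sparse}
Let $d$ be large, and let $\psi$ be a distribution on $\{-d^3,\ldots,d^3\}$ that is samplable in size $\poly(d)$. Suppose that $k\le d$, $\binom Nk\ge q^{3d}$, and $Q\le q/d^3$ is a power of two. Then there is a distribution $\chi$ on $\{-(2k+1),\ldots,2k+1\}$ with the following property. If a circuit of size $S$ has advantage greater than $\frac13$ for $\SUM(N,k,Q,\chi)$, then a circuit of size $\poly(S,N,d)$ has advantage at least $1/(8S)$ for $\mathrm{LWE}(d,\psi)$.
\end{lemma}

\begin{proof}
We begin by changing the modulus. Let $\psi'$ be the distribution of a sum of $k+1$ independent draws from $\psi$, and let $\rho=q/Q\ge d^3$. Take a sample $\bx$ of $\cd_{T,\psi'}$ over $\Z_q$, with error $e$. Write $x_i=\rho z_i+r_i$ with $z_i\in\Z_Q$ and $0\le r_i<\rho$. Then $z_1,\ldots,z_N$ are uniform and independent of $(e,r_1,\ldots,r_N)$, and
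\[
z_0+\sum_{i\in T}z_i=\Big\lfloor\frac{e-\sum_{i\in T}r_i}\rho\Big\rfloor\pmod Q .
\]
Let $\chi$ be the distribution of the integer on the right. It does not depend on $T$, and it is supported on $[-(2k+1),k+1]$. The map $\bx\mapsto\mathbf z$ sends $\cd_{T,\psi'}$ to $\cd_{T,\chi}$, and it sends uniform vectors to uniform vectors. So the given circuit, reading only the leading bits of each entry, has advantage greater than $\frac13$ for $\SUM(N,k,q,\psi')$. Let $m\le S$ be the number of samples that it uses.

Consider the following intermediate distribution $\mathcal H$ on $m$ vectors. Draw a uniform $k$-set $T$ and uniform $\bh_1,\ldots,\bh_N\in\Z_q^{d+k}$, and set $\bh_0=-\sum_{i\in T}\bh_i$. Each of the $m$ vectors has entries
\[
x_i=\langle\ba,\bh_i\rangle+e_i,\qquad i=0,\ldots,N,
\]
with its own uniform $\ba\in\Z_q^{d+k}$ and its own independent errors $e_i\sim\psi$. We compare $\mathcal H$ with both cases of $\SUM(N,k,q,\psi')$. Each comparison is a hybrid argument whose steps are distinguishers for $\mathrm{LWE}(d,\psi)$ of size $\poly(S,N,d)$. Let $\epsilon$ be the largest advantage among these distinguishers.

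\emph{Comparison with uniform vectors.} For distinct sets $T$ and $T'$, the difference $\sum_{i\in T}\bh_i-\sum_{i\in T'}\bh_i$ is uniform. By the leftover hash lemma, $(\bh_0,\ldots,\bh_N)$ is therefore within distance $\sqrt{q^{d+k}/q^{3d}}=o(1)$ of uniform. For uniform $\bh_0,\ldots,\bh_N$, each of the $m$ vectors consists of $N+1$ LWE values with secret $\ba$. Samples in dimension $d$ can be extended to dimension $d+k$ by choosing the extra coordinates of the secret and of the $\bh_i$ ourselves. Given the $\bh_i$, we can also generate the other $m-1$ vectors. Replacing the vectors by uniform ones, one at a time, changes the acceptance probability by at most $m\epsilon$.

\emph{Comparison with $\cd_{T,\psi'}$.} Fix $T=\{i_1,\ldots,i_k\}$. Except with probability $2^k\cdot2^{-(d+k)}=o(1)$, the vectors $\bh_{i_1},\ldots,\bh_{i_k}$ are linearly independent modulo $2$. In that case some invertible matrix $V$ over $\Z_q$, which depends only on these vectors, maps them to the first $k$ unit vectors. Replace each $\bh_i$ by $V\bh_i$ and each $\ba$ by $(V^{-1})^\top\ba$. The inner products do not change. The vectors $\ba$, and the $\bh_i$ with $i\in[N]\setminus T$, remain uniform and independent. Split $\ba=(\ba',\ba'')$ and $\bh_i=(\bh_i',\bh_i'')$ into their first $k$ and last $d$ coordinates. Then
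\[
x_{i_j}=a_j'+e_{i_j},\qquad x_0=-\sum_{j=1}^ka_j'+e_0,\qquad
x_i=\langle\ba',\bh_i'\rangle+\big(\langle\ba'',\bh_i''\rangle+e_i\big)\quad(i\in[N]\setminus T).
\]
The terms in parentheses are LWE values with secret $\ba''$, and $\ba''$ appears nowhere else. Replacing them by uniform values, in one of the $m$ vectors at a time, changes the acceptance probability by at most $m\epsilon$. After the replacement, $x_1,\ldots,x_N$ are uniform and independent of $(e_0,e_{i_1},\ldots,e_{i_k})$, and $x_0+\sum_{i\in T}x_i=e_0+\sum_{i\in T}e_i$. So the $m$ vectors are independent samples of $\cd_{T,\psi'}$.

Averaging over $T$ and combining the two comparisons gives $\frac13<2m\epsilon+o(1)$. Hence $\epsilon\ge1/(8S)$.
\end{proof}

We can now prove the theorem. We will take $c_0\le1$. If $K\le\log\log n$, the claimed bound follows from $\tau\ge n$. So assume that $K>\log\log n$ and that $n$ is large. Set
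\[
k=\Big\lfloor\frac K{300\log K}\Big\rfloor,\qquad
N=\lfloor\sqrt n\rfloor,\qquad
d=\Big\lfloor\frac{k\log n}{2000\log\log n}\Big\rfloor,\qquad
Q=Q(2k+1),
\]
where $Q(\cdot)$ is given by Lemma~\ref{lem:absorber}.

We check the hypotheses of Lemma~\ref{lem:sparse}. We have $k\le d\le\log^2n$, so $\log q\le201\log\log n$ and
\[
q^{3d}\le n^{603k/2000}\le n^{k/3}\le(N/k)^k\le\binom Nk .
\]
Also, $Q\le2^{200}(2d+1)^{80}\le d^{97}\le q/d^3$. Let $\psi$ be given by Lemma~\ref{lem:many}, and let $\chi$ be given by Lemma~\ref{lem:sparse}.

Next we check the hypotheses of Lemma~\ref{lem:learner}. By Lemma~\ref{lem:absorber}, $\chi$ has an absorber over $\Z_Q$ of length $3$ and error $0$. The total number of triples is at most $2Q^{12}=\poly(\log n)\le n$. Moreover,
\[
3(k+1)\log Q\le3(k+1)(80\log K+200)\le K,\qquad 3(N+1)\log Q\le(N+1)K\le n .
\]

Lemma~\ref{lem:learner} thus gives a circuit of size $\tau^C$ with advantage greater than $\frac13$ for $\SUM(N,k,Q,\chi)$. Since $N,d\le n\le\tau$, Lemma~\ref{lem:sparse} turns it into a circuit of size $\tau^{C'}$ with advantage at least $\tau^{-C'}$ for $\mathrm{LWE}(d,\psi)$, where $C'$ is an absolute constant. By Lemma~\ref{lem:many}, $\tau^{C'}>\lfloor2^{c'd^\beta}\rfloor$. Finally,
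\[
d=\Theta\Big(\frac{K\log n}{\log K\cdot\log\log n}\Big),
\]
which gives the claimed bound on $\log\tau$. \qed

\end{document}
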